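\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\alg}[1]{\texttt{#1}}

\title{Coordination at a Near-Linear Cost in Multi-Player Bandits\\ without Collision Sensing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with $K$ arms, horizon $T$, and $M$ players who cannot sense collisions and know neither $M$ nor anything about the means. The regret bound of Huang, Combes and Trinh exceeds the cost of exploration by at least $K^2M\ln T$. We reduce this excess to $O(M\ln T+K\ln^4K)$, with universal constants and for every $T\ge K$. The same algorithm is minimax optimal up to logarithmic factors for all values of $K$, $M$ and $T$, including horizons much shorter than the number of arms.
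\end{abstract}

\section{Introduction and Contribution}

\subsection{Multi-player Bandits}
There are $K$ arms, $1\le M<K$ players and $T$ rounds. In round $t$, arm $k$ produces a Bernoulli variable $X_k(t)$ of mean $\mu_k$, independently across arms and rounds. Every player selects one arm. A player alone on arm $k$ receives $X_k(t)$, and players who share an arm receive $0$.

\subsection{No Collision Information}
A player sees only its own rewards, so a collision looks the same as a null value of $X_k(t)$. All players run the same code, with inputs $K$ and $T$ and private random bits. They have no identifiers and no shared randomness.

\subsection{Regret Minimization}
Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means. The \emph{loss} of a round is $\sum_{k\le M}\mu_{(k)}$ minus the sum of the means of the arms selected by exactly one player. The regret $R(T,\mu)$ is the expected total loss. We write
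\[
\Delta_k=\mu_{(M)}-\mu_{(k)},\qquad \Delta=\Delta_{M+1},\qquad H=\sum_{k>M}\frac1{\Delta_k},\qquad h=\min(M,K-M),
\]
with $H=\infty$ if $\Delta=0$. Note that $H\ge K-M$.

\subsection{Related Work}
Even a centralized, uniformly good algorithm has asymptotic regret at least $\sum_{k>M}\Delta_k\ln T/\mathrm{kl}(\mu_{(k)},\mu_{(M)})$ \cite{anantharam}. This is $\Omega(H\ln T)$ when $\mu_{(M)}\in[1/4,3/4]$. With collision sensing, this bound is approached in \cite{sic} and attained in \cite{wang}.

Without sensing, the first logarithmic bounds \cite{lugosi,sic,shi} require $M$ or information on the means. Huang, Combes and Trinh \cite{huang} removed these requirements. Their main theorem is
\begin{equation}\label{eq:old}
R(T,\mu)=O\big(H\ln T+K^2M\ln T+KM^2\ln^2(1/\Delta)\ln T\big).
\end{equation}
Pacchiano, Bartlett and Jordan \cite{pacchiano} allow an unknown collision reward, at the price of a larger leading term. Gap-free bounds are known for labeled players who know $M$. With shared randomness, \cite{bbs} obtains $O(MK^{11/2}\sqrt{T\ln T})$. Without it, Gan \cite{gan} recently obtained $O(M^{3/2}\sqrt{KT}\ln^2(KT))$, even for adversarial rewards. See \cite{survey} for a survey.

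We use several earlier ideas. Signalling by collisions comes from \cite{sic}, musical chairs from \cite{rosenski}, accepting and rejecting arms from \cite{bwv,sic}, and exploration by a single player from \cite{wang}. Turning a short private seed into common randomness through a fixed table is Newman's argument \cite{newman}. Gan \cite{gan} applies it without collision information, and also communicates over randomly chosen arms. Rumor spreading \cite{frieze} and parallel prefix sums \cite{ladner} are classical, and related agreement problems arise in multi-channel radio networks \cite{daum}.

\subsection{Our Contribution}
We improve \eqref{eq:old}, in the same model and with the same inputs, to
\[
R(T,\mu)=O\Big(\sum_{k>M}\frac{\ln T}{\mu_{(M)}-\mu_{(k)}}+M\ln T+K\ln^4K\Big)\qquad\text{for all }T\ge K.
\]
All constants hidden by $O(\cdot)$ in this paper are universal. For $M\le K/2$ the first term absorbs the second, so only $K\ln^4K$ is paid for coordination, whatever the horizon and the means.

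Table~\ref{table} compares the bounds. For example, take $M=K/2$ and gaps of constant order. Then \eqref{eq:old} is of order $K^3\ln T$, and none of the earlier bounds in the table beats the trivial bound $MT$ before $T$ is of order $K$. The term $KM\ln T$ in the bound of \cite{sic} imposes the same restriction with collision sensing. Theorem~\ref{th:main} gives $O(K\ln T+K\ln^4K)$, which is informative from $T$ of order $\ln^4K$.

We also show that the minimax regret is $\min\{MT,\,M+\sqrt{h(K-M)T}\}$ up to logarithmic factors, for all $K,M,T$, and that the same algorithm attains it.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Regret Upper Bound & Prior Information\\ \hline
Lugosi and Mehrabian \cite{lugosi} & $O(KM\Delta^{-2}\ln T)$ & $M$\\
SIC-MMAB2 \cite{sic} & $O((MH+K^2M/\mu_{(K)})\ln T)$ & bound on $\mu_{(K)}$\\
Pacchiano et al.\ \cite{pacchiano} & $\tilde O((M(K-M)K^2/\Delta+\mathrm{poly}(K,M))\ln T)$ & $M$, ranks\\
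Huang et al.\ \cite{huang} & $O((H+K^2M+KM^2\ln^2(1/\Delta))\ln T)$ & none\\
This paper ($T\ge K$) & $O((H+M)\ln T+K\ln^4K)$ & none\\ \hline
\end{tabular}
\caption{Gap-dependent bounds without collision sensing.}\label{table}
\end{table}

Three ingredients give the improvement. First, the players in \cite{huang} take turns on one good arm, whereas ours build $2K-2$ parallel communication lines and use them simultaneously. Second, no player ever collects all the estimates or learns the whole assignment. Third, the players learn at a confidence level that does not depend on $T$, and then verify the result at high confidence by a much cheaper procedure.

\section{Algorithm and Analysis}

Steps 1 to 3 form a procedure \alg{Learn}$(U)$, which runs for exactly $U$ rounds. It has a \emph{fast} version, whose overhead is nearly linear in $K$, and a \emph{slow} version, whose overhead is linear in $\ln U$. Step 4 checks the outcome of the fast version, and the slow version is the fallback.

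For a horizon $U$, put $L=\lceil100\ln(KU)\rceil$ and $\delta=e^{-L}$. ``With high probability'' (w.h.p.) means with probability $1-O((KU)^{-2})$. All our union bounds involve $O((KU)^{20})$ events of probability $O(K^2\delta)$. Statements about outputs apply when the horizon does not interrupt the subroutine. A player who obtains an inconsistent value selects arm $1$ until \alg{Learn} ends.

We identify arms with integers modulo $K$. Let $W=\sum_k\mu_k$ and $w=\min(M,W)$. \emph{Every round has loss between $0$ and $w$}, so we may assume $W>0$. Proofs and two auxiliary subroutines are deferred to the appendix.

\subsection{Step 1: Agreement on a Hopping Sequence}

The subroutine \alg{FindHopping} outputs a sequence of arms $s=(s_1,\dots,s_n)$ and a map $o$ from arms to integers. We call $s$ \emph{good} if
\[
\sum_{t=1}^n\mu_{s_t+v}\ge75L\qquad\text{for every shift }v.
\]
Arm $k$ will be \emph{owned} by the player of rank $o(k)\bmod M$. A set $B$ of arms is \emph{balanced} if no player owns more than $2|B|/M+\Lambda$ of its arms. Here $\Lambda=L$ in the fast version and $\Lambda=K$ in the slow one.

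Both versions proceed in stages. A stage has a parameter $q$, which is a guess for $w$, and uses $n=\lceil1000KL/q\rceil$. The routine \alg{Probe}$(m)$ lasts $n$ rounds. In round $t$ it selects uniformly among the arms $tm+1,\dots,tm+m$, and it returns the total reward.

\paragraph{Fast version.} The code contains two kinds of fixed tables, provided by Propositions~\ref{pr:meet} and~\ref{pr:seed}:
\begin{itemize}
\item for each $n$ and each $m<K$ with $nm\ge250KL$, injections $f_1,\dots,f_n$ from $\{0,\dots,m\}$ to the arms;
\item for each $n$, a list of pairs $(s,o)$ indexed by the words of $4L$ bits.
\end{itemize}
They depend only on $K$ and $U$, and $\mu$ may be chosen with knowledge of them. Each player first draws a private uniform \emph{seed} of $4L$ bits. For $q=K,K/2,K/4,\dots$ it then acts as follows.
\begin{enumerate}
\item Compute $Y=\alg{Probe}(K)$ and $Z=\alg{Probe}(\lceil q\rceil)$. The player is \emph{ready} if $Y\ge1000L$ and either $q\le1$ or $Z\le Y/40$. A ready player takes its seed as its \emph{token}.
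\item For each power of two $m<K$ with $nm\ge250KL$, perform $1024L$ exchanges, as described below.
\item If the player holds a token, exit with the pair $(s,o)$ that it indexes.
\end{enumerate}

An \emph{exchange} consists of $4L$ pairs of blocks, each block lasting $n$ rounds. Each player draws a uniform channel $v\in\{1,\dots,m\}$, and becomes a sender or a listener by a fair coin. In round $t$ of a block it selects $f_t(v)$ if it \emph{uses} that block, and $f_t(0)$ otherwise. A listener uses all blocks, and a sender without a token uses none. A sender with a token uses one block of the $i$-th pair, chosen by the $i$-th bit of the token. If exactly one block of every pair is unrewarded, the listener reads the word spelled by those blocks. Its token becomes the larger of this word and its previous token, if any.

\paragraph{Slow version.} This version adapts the veto in the \alg{FindGoodArm} subroutine of \cite{huang}. For $q=1,1/2,1/4,\dots$, a player is ready if $\alg{Probe}(K)\ge1000L$. In the next rounds $t=1,\dots,Kn$, ready players select uniformly random arms and the others select arm $t$. A ready player exits after these rounds if arm $t$ rewarded it in some round $t$. Its output is $s_t=t$ and $o(k)=k$.

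\begin{lemma}\label{lem:hop}
Fix in advance at most $3U$ sets of arms. W.h.p., all players exit \alg{FindHopping} in the same round with the same output, $s$ is good, the fixed sets are balanced, and:
(i) in the fast version, $n=O(KL/w)$ and the duration is $O(KL^4/w)$;
(ii) in the slow version, $n=O(K^2L/w)$ and the duration is $O(K^3L/w)$.
\end{lemma}

\subsection{Step 2: Rank Assignment and Parallel Communication}

A \emph{slot} consists of $n$ pairs of rounds. A \emph{line} is a pair $(v,c)\in\{1,\dots,K-1\}\times\{1,2\}$, and we number the lines from $0$ to $2K-3$. In the $t$-th pair of rounds, a player on line $(v,c)$ selects $s_t+v$ in round $c$ and $s_t$ in the other round. An idle player selects $s_t$ in both. Rewards from $s_t$ are ignored, so distinct lines do not interfere.

One bit is sent in one slot. The receiver stays on an agreed line, and the sender joins it to send $1$ or idles to send $0$. The receiver reads $1$ if and only if it gets no reward. An absent sender thus sends $0$.

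The players begin with one slot of musical chairs. An unsettled player draws a fresh uniform line for each pair of rounds, and settles on the first line that rewards it. They then use two subroutines from Appendix~\ref{app:sub}.
\begin{itemize}
\item \alg{Scan} takes an integer of $O(\ln K)$ bits from each player. It returns their sum and their minimum, and gives each player the sum over the players preceding it. With all inputs equal to $1$, it yields $M$ and ranks $0,\dots,M-1$.
\item \alg{Route} delivers at most $K$ consecutively numbered items of $O(\ln K)$ bits. The source rank and the destination rank must be non-decreasing in the item number. Each player may send at most $\Lambda+2$ items and receive at most $\Lambda+2$.
\end{itemize}

\begin{lemma}\label{lem:com}
Suppose that $s$ is good. W.h.p., the players settle on distinct lines and every bit is read correctly. Each \alg{Scan} takes $O(\ln^2K)$ slots and each \alg{Route} takes $O(\Lambda\ln K)$ slots.
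\end{lemma}

\subsection{Step 3: Distributed Exploration without a Leader}

The players simulate the following centralized rule. It keeps a set $\mathcal A$ of accepted arms, initially empty, and a set $\mathcal K$ of active arms, initially full. Put $M'=M-|\mathcal A|$ and $K'=|\mathcal K|$. Phases $p=1,2,\dots$ are run while $0<M'<K'$.

Let $\epsilon_p=2^{-p}$ and $n_p=4L/\epsilon_p^2$. For each active arm $k$, let $\hat\mu_k$ be the mean of $n_p$ fresh samples, rounded to the nearest multiple of $\epsilon_p$. Let $y_p$ and $y_p'$ be the $M'$-th and $(M'+1)$-th largest of these estimates. Arm $k$ is accepted if $\hat\mu_k>y'_p+2\epsilon_p$ and rejected if $\hat\mu_k<y_p-2\epsilon_p$. In both cases it leaves $\mathcal K$. If the loop ends with $M'=K'$, the remaining active arms are accepted.

The status of an arm is stored by its owner, and \alg{Scan} provides $M'$ and $K'$. With $u=\min(M,K')$, a phase is implemented in three parts.
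\begin{enumerate}
\item \emph{Distribution.} Each owner exports $\Lambda+2$ of its active arms, or all of them if it has fewer. \alg{Scan} numbers the exported arms $e=0,\dots,E-1$, and \alg{Route} sends number $e$ to player $\lfloor eu/E\rfloor$. The \emph{list} of a player consists of the arms it received and the active arms it did not export. The accepted arms are likewise numbered $\alpha_0,\dots,\alpha_{M-M'-1}$, and two calls to \alg{Route} send $\alpha_i$ to players $i$ and $i+M'$.
\item \emph{Sampling.} There are $\lceil u/M'\rceil$ periods, numbered from $0$, of $3\lceil K'/u\rceil n_p$ rounds each. In period $\lfloor j/M'\rfloor$, player $j<u$ cycles through its list with $n_p$ rounds per arm, and computes the estimates from its first pass. In earlier periods it selects $\alpha_{j-M'}$. In later periods it selects $\alpha_j$ if $j+M'<u$, and otherwise keeps cycling. A player $j\ge u$ selects $\alpha_{j-M'}$ throughout.
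\item \emph{Update.} \alg{Route} returns the estimates to the owners. One \alg{Scan} for each possible value gives their histogram, and hence $y_p$ and $y'_p$. We will see that there are at most $15$ possible values.
\end{enumerate}
When the loop ends, the $j$-th accepted arm is routed to player $j$, who keeps selecting it.

\paragraph{Certificates.} Put
\[
\eta=K^{-5},\qquad\zeta=K^{-8},\qquad\xi=K^{-26},\qquad p_0=\lceil\log_2(12K^{27})\rceil .
\]
The fast version pauses once, just before the sampling of phase $p_0$, or after the final assignment if that comes first. Each player records the arm it is about to select as its \emph{seat} $d$. It samples $d$ for $4L/\zeta^2$ rounds and rounds the mean to the nearest multiple of $\zeta$. A \alg{Scan} finds the smallest such estimate $y$ and a seat $a$ attaining it. The player stores the \emph{certificate} $(d,a,\theta)$, where $\theta=y-3\zeta$, and resumes. There are $K^8+1$ possible values of $\theta$. A player with no valid certificate at the horizon takes $(1,1,0)$.

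The certificates are \emph{accurate} if the seats are distinct, selecting the seats has loss at most $\xi$, all players hold the same $(a,\theta)$, $a$ is a seat, and
\begin{equation}\label{eq:acc}
\mu_a\le\theta+4\zeta,\qquad \mu_d\ge\theta+2\zeta\quad\text{for every seat }d.
\end{equation}

\begin{lemma}\label{lem:learn}
Let $G=\sqrt{h(K-M)UL}$. W.h.p.:
(i) fast \alg{Learn}$(U)$ has loss $O(\min(HL,G)+KL^4)$;
(ii) slow \alg{Learn}$(U)$ has loss $O(\min(HL+K^5L,\ G+K^4L^2))$.
Moreover, (iii) there is a universal integer $c_0\ge56$ such that, if $W\ge\xi$, fast \alg{Learn}$(K^{c_0})$ produces accurate certificates w.h.p.
\end{lemma}

\subsection{Step 4: Verification}

The subroutine \alg{Verify} uses $U=T$. It must be correct for arbitrary certificates, but needs to be cheap only for accurate ones. A player with certificate $(d,a,\theta)$ selects its seat $d$ unless stated otherwise. The windows below follow one another in a fixed order.
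\begin{enumerate}
\item \emph{Calibration.} The player computes its mean reward $\nu$ over $L/\zeta^2$ rounds. It \emph{objects} if $\nu<\max(\eta,\theta+\zeta)$. Otherwise it sets $\ell$ to the least power of two that is at least $16L/\nu$. Note that $\ell\le N:=32L/\eta$.

\item \emph{Alarm.} There is a window $(i,k)$ of $2N$ rounds for each pair of arms $i\ne k$. In it, an objector seated at $i$ selects $k$ until its first reward, for at most $N$ rounds. A non-objector seated at $k$ is \emph{alerted} if it gets no reward in the first $\ell$ rounds, and it then selects $i$ for the next $\ell$ rounds. After the last window, objectors and alerted players exit and \emph{reject}.

\item \emph{Inspection.} There is a window $(a',\theta',k)$ of $L/\zeta^2\ge2N$ rounds for each pair of arms $a'\ne k$ and each possible value $\theta'$.

A player with $d=a$ is an \emph{inspector}. In each window $(a,\theta,k)$ it selects $k$ until it clears that arm. It checks after $t=2,4,8,\dots$ rounds, and clears $k$ if either condition holds:
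\begin{itemize}
\item[] \emph{(low)} its mean reward over these $t$ rounds is below $\theta-\sqrt{L/t}$;
\item[] \emph{(taken)} the first $t/2$ rounds gave at least $2L$ rewards and the last $t/2$ gave none.
\end{itemize}
It objects if one of these windows ends without clearance.

A player with $d\ne a$ selects $a$ in the first $\ell$ rounds of window $(a,\theta,d)$ and then returns to $d$. It objects if it gets a reward in rounds $\ell+1,\dots,2\ell$.

\item \emph{Second alarm.} Part 2 is repeated for the objections of part 3. A player who does not reject \emph{accepts}.
\end{enumerate}

\begin{lemma}\label{lem:verify}
\alg{Verify} lasts $O(K^{26}L)$ rounds. For any certificates, w.h.p.:
(i) all players exit in the same round with the same verdict, and if they accept then selecting the seats has zero loss;
(ii) if the certificates are accurate, the loss of \alg{Verify} is $O((H+M)L)$, and the players reject only if $H\ge K^5/3$.
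\end{lemma}

\subsection{Putting it all Together}

Algorithm~\ref{alg:main} combines the four steps. By Lemma~\ref{lem:verify}(ii), accurate certificates lead to the slow version only when the cost of exploration already dominates its overhead.

\begin{algorithm}[h]
\caption{Complete algorithm (for each player, stopped after $T$ rounds)}\label{alg:main}
\begin{algorithmic}
\REQUIRE $K$, $T$
\IF{$T\le K^{2c_0+2}$}
\STATE Run fast \alg{Learn}$(T)$
\ELSE
\STATE $(d,a,\theta)\gets$ certificate of fast \alg{Learn}$(K^{c_0})$
\STATE Run \alg{Verify}$(d,a,\theta)$
\STATE On acceptance, keep selecting $d$; on rejection, run slow \alg{Learn}$(T)$ afresh
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that, for all $1\le M<K$, $T\ge1$ and $\mu\in[0,1]^K$, Algorithm~\ref{alg:main} satisfies both
\begin{align}
R(T,\mu)&\le C\sum_{k>M}\frac{\ln(KT)}{\mu_{(M)}-\mu_{(k)}}+CM\ln(KT)+CK\ln^4K,\label{eq:gap}\\
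R(T,\mu)&\le C\sqrt{h(K-M)T\ln(KT)}+CK\ln^4K.\label{eq:free}
\end{align}
\end{theorem}

For $T\ge K$ we have $\ln(KT)\le2\ln T$, and for $2\le T<K$ the regret is at most $KM$. Hence our guarantee implies \eqref{eq:old} in every regime. The next result, proved by a standard change of measure \cite{auer}, shows that \eqref{eq:free} is nearly tight.

\begin{theorem}\label{th:minimax}
Let $\rho=\min\{MT,\,M+\sqrt{h(K-M)T}\}$. For all $1\le M<K$ and $T\ge1$, every algorithm has $\sup_\mu R(T,\mu)=\Omega(\rho)$, even if it is given $M$. Algorithm~\ref{alg:main} has $\sup_\mu R(T,\mu)=O\big(\rho\,(\sqrt{\ln T}+\ln^4K)\big)$.
\end{theorem}

\section{Conclusion}
Anonymous players can coordinate without collision sensing at a cost nearly linear in the number of arms, so no polynomially long horizon is needed to approach centralized regret. The result is theoretical: the constants are large, the tables come from the probabilistic method, and we report no experiments. We do not claim that the factor $\ln^4K$ is optimal. Removing it and making the tables explicit are natural next questions.

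\appendix
\section{Proofs}

\subsection{Technical results}

\begin{proposition}[Chernoff and Hoeffding bounds]\label{pr:conc}
If $X$ is a sum of independent Bernoulli variables and $\EE X=\lambda$, then
\[
\PP(X=0)\le e^{-\lambda},\quad \PP(X\le\tfrac\lambda2)\le e^{-\lambda/8},\quad \PP(X\le\tfrac\lambda2-L)\le\delta,\quad\PP(X\ge2\lambda+L)\le\delta .
\]
The second bound also holds for sums of independent hypergeometric variables. The mean of $t$ i.i.d.\ variables in $[0,1]$ exceeds its expectation by $\epsilon$ with probability at most $e^{-2t\epsilon^2}$, and likewise from below.
\end{proposition}
These facts are standard \cite{hoeffding}. The two bounds by $\delta$ follow from Markov's inequality for $e^{-X}$ and $e^X$.

\begin{proposition}[Meeting tables]\label{pr:meet}
Let $1\le m<K$ and $nm\ge250KL$. There are injections $f_1,\dots,f_n$ from $\{0,\dots,m\}$ to the arms with the following property. For every $\mu$ with $nW\ge300KL$, at least half of the channels $v\in\{1,\dots,m\}$ satisfy $\sum_t\mu_{f_t(v)}\ge L$.
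\end{proposition}
\emph{Proof.} Draw independent uniform injections and let $b=\lceil32K/n\rceil\le K$. Take a set $V$ of $\lceil m/2\rceil$ channels and a set $B$ of $b$ arms. The number of pairs $(t,v)$ with $v\in V$ and $f_t(v)\in B$ has mean $n|V|b/K$. The probability that it is at most half its mean is at most
\[
e^{-nmb/(16K)}\le e^{-m}K^{-b},
\]
because $nmb/(32K)$ is at least $m$ and at least $b\ln K$. There are at most $2^mK^b$ pairs $(V,B)$, so some choice of injections avoids all these events.

Fix this choice and a set $V$. At most $b-1<32K/n\le W/2$ arms are visited at most $n|V|/(2K)$ times by the channels of $V$. The other arms have total mean at least $W/2$. Hence $\sum_{v\in V}\sum_t\mu_{f_t(v)}\ge n|V|W/(4K)\ge|V|L$. So every set of $\lceil m/2\rceil$ channels contains one that satisfies the inequality. \hfill$\square$

\begin{proposition}[Seed tables]\label{pr:seed}
For each $n$ there is a list of $2^{4L}$ pairs $(s,o)$ with the following property. For every set $B$ of arms and every $M<K$, all but a fraction $3K\delta$ of the pairs satisfy:
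(a) if $n|B|\ge8KL$, then $|\{t:s_t+v\in B\}|\ge n|B|/(2K)$ for all $v$;
(b) $|\{k\in B:o(k)\equiv j\bmod M\}|\le2|B|/M+L$ for all $j$.
\end{proposition}
\emph{Proof.} Draw each $s_t$ uniformly among the arms and each $o(k)$ uniformly in $\{1,\dots,K!\}$, all independently. For fixed $(B,M)$, such a pair fails with probability at most $2K\delta$. Among $2^{4L}$ independent pairs, the failing fraction exceeds $3K\delta$ with probability at most $\exp(-2\cdot2^{4L}\delta^2)\le\exp(-2\cdot2^L)\le e^{-2K}$. There are at most $K2^K<e^{2K}$ choices of $(B,M)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:hop}}
At most $U$ stages begin before the horizon, and we analyze each as if it were completed. We treat the fast version first.

\paragraph{Probes.} Fix a stage. Put $x=nW/K$ and $\gamma=(1-1/\lceil q\rceil)^{M-1}$. We have $\EE Y=x(1-1/K)^{M-1}\in[x/e,x]$. The intervals used by \alg{Probe}$(\lceil q\rceil)$ form a run of $n\lceil q\rceil\ge K$ consecutive residues. They therefore cover each arm $n\lceil q\rceil/K$ times up to a factor $2$, and $\EE Z\in[\gamma x/2,2\gamma x]$. So w.h.p., for all players and stages,
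\[
x/6-L\le Y\le2x+L,\qquad \gamma x/4-L\le Z\le4\gamma x+L .
\]

If some player is ready, then
\begin{equation}\label{eq:ready}
x\ge300L\qquad\text{and}\qquad M\ge q/2 .
\end{equation}
The first inequality follows from $Y\ge1000L$. If the second failed, we would have $q>1$ and $\gamma\ge1/2$, whence $Z\ge x/8-L>(2x+L)/40\ge Y/40$.

Conversely, all players are ready if $q\le w/32$. In that case $x\ge32000L$, so $Y\ge x/7\ge1000L$. If also $q>1$, then $M-1\ge31q\ge15\lceil q\rceil$, so $\gamma\le e^{-15}$ and $Z\le x/280\le Y/40$. The first stage with a ready player thus has $q>w/64$.

\paragraph{No false tokens.} If a sender with a token shares the channel of a listener, the blocks it uses are unrewarded. Any word that the listener reads is then this token. If there is no such sender, then given the channels and roles the listener's blocks are i.i.d. Each pair then has exactly one unrewarded block with probability at most $1/2$, so a word is read with probability at most $2^{-4L}\le\delta$. W.h.p.\ the run therefore coincides with one in which such readings are discarded, and we analyze that run. In it, nobody exits before the first stage with a ready player.

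\paragraph{Spreading the largest token.} Consider that stage. There is nothing to prove if $M=1$. Otherwise let $m\ge2$ be the power of two in $(M/2,M]$. By \eqref{eq:ready}, $nm\ge250KL$ and Proposition~\ref{pr:meet} applies.

Suppose that $1\le I<M$ players hold the largest token before an exchange with this $m$. Call a pair formed by a holder and a non-holder \emph{successful} if they are the only players on their channel, the holder sends, and the non-holder listens and reads the token. A given pair is successful with probability at least
\[
\frac14\cdot\frac1{2m}\cdot\Big(1-\frac1m\Big)^{M-2}(1-4L\delta)\ge\frac1{256M}.
\]
Successful pairs are disjoint. Their number $J$ thus satisfies $J\le I_*:=\min(I,M-I)$ and $\EE J\ge I(M-I)/(256M)\ge I_*/512$.

The exchange multiplies $\Phi=(M-I)/I$ by at most
\[
\frac{1-J/(M-I)}{1+J/I}\le1-\frac{J}{2I_*},
\]
whose conditional expectation is at most $1-1/1024$. After $1024L$ exchanges, $\EE\Phi\le M\delta$. Since $\Phi\ge1/M$ unless $I=M$, all players hold the largest token with probability at least $1-M^2\delta$. They then exit together.

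A stage lasts $O(nL^2\ln K)=O(nL^3)$ rounds. The values of $n$ grow geometrically up to $O(KL/w)$, which gives (i).

\paragraph{Quality of the output.} The final token is one of the $M$ seeds. There are at most $K$ non-empty level sets $B_z=\{k:\mu_k>z\}$. W.h.p., for every stage, all $M$ seeds satisfy (a) and (b) of Proposition~\ref{pr:seed} for the level sets and for the fixed sets. The fixed sets are then balanced.

We have $\int_0^1|B_z|\,dz=W$, and the levels with $|B_z|\ge W/2$ contribute at least $W/2$. By \eqref{eq:ready} these levels satisfy $n|B_z|\ge8KL$. So for every $v$,
\[
\sum_t\mu_{s_t+v}=\int_0^1|\{t:s_t+v\in B_z\}|\,dz\ge\frac{nW}{4K}\ge75L .
\]

\paragraph{Slow version.} As above, readiness implies $x\ge300L$, and everyone is ready once $q\le W/32$. If some player is not ready, it occupies arm $t$ in every round $t$, and nobody exits. If all are ready, each fails to exit with probability at most $\exp(-\sum_{t\le Kn}\mu_t/(eK))=e^{-x/e}\le\delta$.

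Here $n$ is a multiple of $K$, so $\sum_t\mu_{s_t+v}=x$ and $s$ is good. Every set is balanced because $\Lambda=K$. Finally $n=O(KL/\min(1,W))=O(K^2L/w)$, and a stage lasts $O(Kn)$ rounds. This gives (ii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:com}}
A reward on a line shows that nobody else is on it, so settled players have distinct lines. Let $D=2K-2\ge2M$. A given free line is avoided by the other unsettled players with probability at least $1/2$. In the $t$-th pair of rounds, an unsettled player therefore settles with conditional probability at least
\[
\pi_t=\frac1{2D}\sum_{(v,c)\text{ free}}\mu_{s_t+v}.
\]
At least $D/2$ lines stay free throughout, so $\sum_t\pi_t\ge75L/4$ in every run. The indicator that the player is unsettled after pair $t$, multiplied by $\exp(\pi_1+\dots+\pi_t)$, is a supermartingale. Hence the player fails to settle with probability at most $\delta$.

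A bit $1$ is always read correctly. A bit $0$ is misread with probability at most $e^{-75L}$. The durations are established in Appendix~\ref{app:sub}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:learn}}

\paragraph{Clean runs.} Draw in advance, independently of the seeds, the $n_p$ samples used for each arm in each phase $p\le U$. They determine the run of the centralized rule, and in particular its successive sets $\mathcal A$ and $\mathcal K$. Apply Lemma~\ref{lem:hop} to these at most $3U$ sets, conditionally on the samples. W.h.p.\ the conclusions of Lemmas~\ref{lem:hop} and~\ref{lem:com} hold, every estimate of phase $p$ is within $\epsilon_p$ of its mean, and every certificate estimate is within $\zeta$ of its mean. We work on this event.

\paragraph{The centralized rule.} Fix a set $\mathcal O$ of $M$ best arms. We claim that $\mathcal A\subseteq\mathcal O\subseteq\mathcal A\cup\mathcal K$ throughout. If this holds at the start of phase $p$, then $\mathcal O\cap\mathcal K$ is a set of $M'$ best active arms. Order statistics are estimated within $\epsilon_p$. So an active arm in $\mathcal O$ has $\hat\mu_k\ge y_p-2\epsilon_p$, and an active arm outside $\mathcal O$ has $\hat\mu_k\le y'_p+2\epsilon_p$. This proves the claim, and shows that the final assignment has zero loss.

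An arm that stays active has $|\mu_k-y_p|\le3\epsilon_p$. With $y_0=0$, it follows that
\begin{equation}\label{eq:band}
|\mu_k-y_{p-1}|\le6\epsilon_p\qquad\text{for every arm }k\text{ active in phase }p .
\end{equation}
The estimates of phase $p$ therefore lie in $\{y_{p-1}+i\epsilon_p:i=-7,\dots,7\}$, and each can be sent in four bits.

Since $M'>0$, some arm of $\mathcal O$ is active. So the $k$-th best arm, for $k>M$, is active in phase $p$ only if $\Delta_k\le12\epsilon_p$. Since $M'<K'$, some such arm is active, and the number $P$ of phases is at most $\log_2(12/\Delta)$. Also $P=O(L)$, because a complete phase lasts at least $4^p$ rounds.

\paragraph{The implementation.} If $K'\le M$, each owner has at most $\Lambda+2$ active arms. All of them are exported and $E=u$. If $K'>M$, each owner has at most $(\Lambda+2)K'/M$ active arms, so it exports at least a fraction $M/K'$ of them. Then $u\le E\le(\Lambda+2)u$, and each owner keeps at most $2K'/u$ arms.

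In both cases every player $j<u$ receives between $1$ and $\lceil E/u\rceil\le\Lambda+2$ arms. The lists of these players partition $\mathcal K$ and have size at most $3\lceil K'/u\rceil$. Each owner also has at most $\Lambda+2$ accepted arms. All calls to \alg{Route} are therefore valid.

Note that $u\ge M'$. If $i+M'\ge u$, then $\alpha_i$ is always selected by player $i+M'$ alone. Otherwise it is selected by player $i+M'$ up to period $\lfloor i/M'\rfloor$ and by player $i$ afterwards. The remaining $M'$ players are on their own lists. So there are no collisions during sampling, and by induction the players follow the centralized rule.

\paragraph{Loss from sampling.} Let $z=K'-M'=|\mathcal K\setminus\mathcal O|$. In a sampling round the players select all accepted arms and $M'$ distinct active arms. By \eqref{eq:band}, the loss of the round is at most $12\epsilon_p\min(M',z)\le12\epsilon_ph$. The number of these rounds in the phase is at most
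\[
3\lceil K'/u\rceil\lceil u/M'\rceil n_p\le12n_pK'/M' .
\]
Since $\min(M',z)K'/M'\le2z$, their total loss is $O(zL/\epsilon_p)$.

Charge $O(L/\epsilon_p)$ to each active arm outside $\mathcal O$, and sum over the phases with $\Delta_k\le12\epsilon_p$. This gives $O(HL)$. Alternatively, separate the phases with $\epsilon_p\ge\epsilon$ from the others. This gives $O((K-M)L/\epsilon+h\epsilon U)$ for any $\epsilon>0$, which is $O(G)$ for the best $\epsilon$.

\paragraph{Loss from communication.} Step 2, each phase, and the final assignment each use $O(\ln^2K+\Lambda\ln K)$ slots. In the fast version, Step 1 and all communication thus take $O(KL^4/w)$ rounds, and have loss $O(KL^4)$. Selecting the seats has loss at most $12\epsilon_{p_0}M\le\xi$, so sampling for the certificates costs $O(\xi L/\zeta^2)=O(L)$. This proves (i).

In the slow version the corresponding loss is $O(K^4L(P+1))$. This is $O(K^4L^2)$. It is also $O((K^5+H)L)$, because $\ln(1/\Delta)\le4\ln K+1/(K^4\Delta)$. This proves (ii).

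\paragraph{Certificates.} Every seat has $\mu_d\ge y-\zeta$, and $\mu_a\le y+\zeta$. This is \eqref{eq:acc}, so the certificates are accurate if they are completed in time. When $W\ge\xi$, they are completed within
\[
O\big(KL^4/\xi+K4^{p_0}L+L/\zeta^2\big)=O(K^{27}L^4+K^{55}L)
\]
rounds. For $U=K^{c_0}$ this is $O(c_0^4K^{56})$, with a constant independent of $c_0$. Since $K\ge2$, it is at most $K^{c_0}$ for a large enough universal $c_0$. This proves (iii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:verify}}
The duration is at most $L/\zeta^2+4K^2N+K^2(K^8+1)L/\zeta^2=O(K^{26}L)$.

\paragraph{Clean runs.} A player who shares its seat has $\nu=0$ and objects. W.h.p.\ every other player has $|\nu-\mu_d|\le\zeta$. As $\zeta\le\eta/8$, a player who passes the calibration is alone on its seat and satisfies
\begin{equation}\label{eq:cal}
\mu_d\ge\theta,\qquad14L\le\ell\mu_d\le36L .
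\end{equation}
The following statements about the variables $X_k(t)$ also hold w.h.p.
\begin{itemize}
\item[(A)] For each such player and each window, rounds $1,\dots,\ell$ and rounds $\ell+1,\dots,2\ell$ each contain at least $2L$ times with $X_d(t)=1$.
\item[(B)] For each window $(a,\theta,k)$ and each checking time $t$, the first $t$ values of $X_k$ have mean within $\sqrt{L/t}$ of $\mu_k$, and do not show the pattern (taken).
\end{itemize}
Apart from the last assertion, these follow from Proposition~\ref{pr:conc}. For the last one, condition on there being $i\ge2L$ ones. By exchangeability, they all fall in the first half with probability at most $2^{-i}\le\delta$.

\paragraph{Statement (i).} Consider either alarm. If nobody objects, then by (A) nobody is alerted or moves. If a player seated at $i$ objects, consider a non-objector, whose seat is some $k\ne i$. In window $(i,k)$ both start on arm $k$, and neither is rewarded while the other is there. They collide for $\ell\le N$ rounds, so the non-objector is alerted. Each alarm thus makes everyone reject or nobody reject.

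Suppose that all players accept. Then nobody has objected, and the seats are distinct. Call an arm \emph{vacant} if it is not a seat. In a window $(a,\theta,k)$, only the players seated at $a$ and $k$ can move.

Take any player, with certificate $(d,a,\theta)$. Some player has certificate $(a,a,\theta)$. Otherwise $d\ne a$, nobody else selects $d$ in window $(a,\theta,d)$, and our player objects by (A). This inspector is alone on each vacant arm $k$ while inspecting it, and it clears $k$. By (B) it does so through (low), and $\mu_k<\theta$. Together with \eqref{eq:cal}, this shows that every seat is better than every vacant arm.

\paragraph{Statement (ii).} Let the certificates be accurate. The loss of selecting the seats is the sum of the non-negative differences between $\mu_{(i)}$ and the mean of the $i$-th best seat. It is also the sum of the non-negative differences between the mean of the $i$-th best vacant arm $k_i$ and $\mu_{(M+i)}$. Hence
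\begin{equation}\label{eq:near}
\mu_d\ge\mu_{(M)}-\xi\quad\text{for every seat }d,\qquad\mu_{k_i}\le\mu_{(M+i)}+\xi .
\end{equation}
Staying seated throughout \alg{Verify} would cost $O(\xi K^{26}L)=O(L)$. We bound the additional loss caused by moves.

\emph{First alarm.} By \eqref{eq:acc}, a player can object only because $\nu<\eta$. Its seat then has mean at most $2\eta$. By \eqref{eq:near} we get $\Delta\le\mu_{(M)}\le3\eta$, so $H\ge K^5/3$.

Nobody moves in window $(i,k)$ unless an objector is seated at $i$. The expected reward forgone on arm $i$ is then at most $2N\cdot2\eta=O(L)$. The same bound holds for arm $k$ if it is vacant or is the seat of an objector. Otherwise its occupant is away during rounds $\ell+1,\dots,2\ell$. By (A) the objector has left $k$ by the end of these rounds, so at most $2\ell\mu_k=O(L)$ is forgone on $k$. The total is $O(K^2L)=O(HL)$.

\emph{Inspection of a seat $k\ne a$.} For $\ell$ rounds the occupant and the unique inspector swap arms, at no cost. By (B) and $\mu_k\ge\theta$, no check up to time $\ell$ clears $k$. The two players then collide until the next check, at time $2\ell$, where (taken) holds by (A). The occupant does not object. The additional loss is $\ell(\mu_k+\mu_a)\le\ell(2\mu_k+2\zeta)=O(L)$, and the total over all seats is $O(ML)$.

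\emph{Inspection of a vacant arm $k_i$.} Let $g=\mu_a-\mu_{k_i}$ be the additional loss per round. By \eqref{eq:near}, $\Delta_{M+i}\le g+2\zeta$.
\begin{itemize}
\item If $g\ge8\zeta$, then $\theta-\mu_{k_i}\ge g/2$. By (B), (low) holds at the first check after time $16L/g^2$. This check occurs by time $32L/g^2$, inside the window. The additional loss is at most $32L/g=O(L/\Delta_{M+i})$.
\item If $g<8\zeta$, then $\Delta_{M+i}\le10\zeta$. The whole window costs at most $8L/\zeta=O(L/\Delta_{M+i})$.
\end{itemize}
The total over all vacant arms is $O(HL)$.

\emph{Second alarm.} An objection is possible only if the case $g<8\zeta$ has occurred. Then $H\ge K^8/10\ge K^5/3$, and the whole alarm costs at most $2MK^2N=O(K^8L)=O(HL)$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:main}}
An event of probability $O((KU)^{-2})$ contributes $O(1)$ to the expected loss of $U$ rounds. If $T\le K^{2c_0+2}$, then $L=O(\ln K)$, and both bounds follow from Lemma~\ref{lem:learn}(i).

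Now let $T>K^{2c_0+2}$ and $L=\lceil100\ln(KT)\rceil$. The first call to \alg{Learn} has expected loss $O(H\ln K+K\ln^4K)$. Its length is fixed, so all players enter \alg{Verify} together. At a cost of $O(1)$, we may assume the conclusions of Lemma~\ref{lem:verify} and, upon rejection, those of Lemma~\ref{lem:learn}(ii). There is no loss after acceptance.

\paragraph{Gap-dependent bound.} There are three cases.
\begin{itemize}
\item If $W<\xi$, then \alg{Verify} costs $O(WK^{26}L)=O(L)$. Also $H\ge1/W\ge K^5$, so the fallback costs $O(HL)$.
\item If $W\ge\xi$ and the certificates are accurate, then \alg{Verify} costs $O((H+M)L)$. The fallback is run only if $H\ge K^5/3$, and then costs $O(HL)$.
\item If $W\ge\xi$, the certificates are inaccurate with probability $O(K^{-2c_0})$, by Lemma~\ref{lem:learn}(iii). \alg{Verify} and the fallback then cost $O((K^{27}+H)L)$. Since $H\ge1$, this contributes $O(HL)$ in expectation.
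\end{itemize}
This proves \eqref{eq:gap}.

\paragraph{Gap-free bound.} The first call costs at most $K^{c_0+1}\le\sqrt T$. \alg{Verify} and the fallback together cost $O(K^{27}L+K^4L^2+\sqrt{h(K-M)TL})$. Since $K^{27}\le T^{1/4}$ and $L^2=O(T^{1/4})$, this proves \eqref{eq:free}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:minimax}}

\paragraph{Cost of learning.} Let $g=\lfloor(K-M)/h\rfloor+1\ge2$ and $\epsilon=\frac18\min(1,\sqrt{g/T})$. Give mean $1$ to $M-h$ arms, form $h$ groups of $g$ further arms, and give mean $0$ to the rest. In each group, an independent uniformly chosen \emph{special} arm has mean $1/2+\epsilon$, and the others have mean $1/2$.

Let $\mathcal O$ be the optimal set and let $\mathcal S$ be the set of arms selected without collision in some round. Since $|\mathcal S|\le M$, comparing all means with $1/2+\epsilon/2$ shows that the loss is at least $\frac\epsilon2|\mathcal O\triangle\mathcal S|$.

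Fix a group and the special arms of the other groups. Let $\PP_k$ be the law of the run when arm $k$ of this group is special, and $\PP_0$ the law when none is. Counting only selections without collision, let $\mathcal E_k$ be the event that $k$ is selected more than $T/2$ times and the rest of the group fewer than $T/2$ times in total. These events are disjoint. If $k$ is special and $\mathcal E_k$ fails, the group contributes at least $\epsilon T/4$ to the above bound on the loss.

Reveal the collision-free rewards one at a time, and stop if $2T$ of them have come from the group. In that case all the events $\mathcal E_k$ fail. Since $\mathrm{kl}(1/2,1/2+\epsilon)\le4\epsilon^2$, the stopped laws satisfy $\sum_k\mathrm{KL}(\PP_0,\PP_k)\le8T\epsilon^2$. Pinsker's and Jensen's inequalities give
\[
\frac1g\sum_k\PP_k(\mathcal E_k)\le\frac1g+\sqrt{\frac{4T\epsilon^2}g}\le\frac34 .
\]
Summing over the groups, $\sup_\mu R\ge h\epsilon T/16\ge\frac1{128}\min\{hT,\sqrt{h(K-M)T}\}$. If $M\le K/2$, this is $\Omega(\rho)$, because $h=M\le\sqrt{h(K-M)T}$. If $M>K/2$, it equals $\frac1{128}\sqrt{h(K-M)T}$.

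\paragraph{Cost of breaking symmetry.} Let $M>K/2$, so that $M\ge2$, and let all means equal $1$. The first selections of the players are i.i.d. By concavity, the expected number of distinct selected arms is at most $K(1-(1-1/K)^M)$. The expected loss of the first round is thus at least
\[
\binom M2\frac1K-\binom M3\frac1{K^2}\ge\frac{M(M-1)}{3K}\ge\frac M{12}.
\]
This completes the lower bound.

\paragraph{Upper bound.} If $M>K/2$ or $MT\ge K$, then $K=O(\rho)$, and the claim follows from \eqref{eq:free} and $R\le MT$. Otherwise $MT\le\sqrt{2h(K-M)T}$, so $R\le MT=O(\rho)$. \hfill$\square$

\section{Additional Subroutines}\label{app:sub}
Both subroutines follow a fixed timetable. In every slot, each player takes part in at most one transmission, each line carries at most one, and all other players idle.

\paragraph{\alg{Scan}.} Place the lines, in order, on the leftmost leaves of a complete binary tree of depth $O(\ln K)$. Each player starts at the leaf on which it settled. A node with a player below it is represented by the leftmost such player.

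The upward pass handles one level at a time, with all nodes of the level in parallel. On the first line below a node, the representative of the left child sends the number of players in its subtree, and the sum and minimum of their inputs. The representative of the right child then does the same. A count of zero shows that the sibling is empty. Each participant thus learns the data of the parent and whether it represents the parent.

In the downward pass, the representative of a node knows the global sum, the global minimum, and the sum of the inputs to the left of the node. If both children are non-empty, it sends these three values to the representative of the right child, who adds the sum of the left child to the last one. Each level takes $O(\ln K)$ slots, so the total is $O(\ln^2K)$.

\paragraph{\alg{Route}.} Nothing is needed if $M=1$. Otherwise split the ranks, in a fixed way, into groups of two or three consecutive players. Each group uses the line whose number is its first rank. An item travels with a leading $1$, its number, its source and its destination, so it can be told apart from silence.

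First, within every group, the members hand their items in turn to the first member. Next come $3(\Lambda+2)$ steps of $O(\ln K)$ slots each. In every step, the second member of each group listens on the line of its group. In step $e\bmod3(\Lambda+2)$, the first member holding item $e$ sends it on the line of the destination group. Finally, the second members hand the items to their destinations within their groups.

By monotonicity, the items leaving a group form an interval of at most $3(\Lambda+2)$ numbers, and so do the items entering a group. Each group therefore sends at most one item per step and receives at most one, through two different players. The three parts take $O(\Lambda\ln K)$ slots in total.

\end{document}
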